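\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\yes}{\textsf{yes}}
\newcommand{\no}{\textsf{no}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\F}{\mathcal{F}}

\title{Tight Bounds on Bribe Margins for Noised Weighted Tallies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted tally can expose secret ballots and so make bribes enforceable. Breckenridge et al.\ proposed publishing the true winner together with a tally perturbed by Laplace noise of relative size $d$. Their main theorem bounds each voter's \emph{bribe margin}, the advantage with which a briber can detect that voter's choice. The bound allows on the order of $1/d$ voters to have constant margin.

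We determine the worst-case tradeoff. Suppose votes are independent, as they are in the bribery game. For arbitrary weights, among voters whose choice probabilities are bounded away from $0$ and $1$, the number with margin at least $t$ is
\[
O\!\left(\frac1{t^2}\Bigl(1+\frac{\ln(2/d)}{\ln(e/t)}\Bigr)\right),
\]
whatever the size of the electorate. For all $d\le1$ and $t\le 1/16$ there is an electorate on which \emph{every} tally algorithm that reports the winner and is equally accurate exposes this many voters, up to a constant factor. The upper bound extends to any pair of options in a multi-choice plurality vote. For binary votes and unimodal noise, we also characterize every individual margin within a factor of $3$.

Finally, we bound the cost of bribery analytically. Assume that weights are at most a constant times their mean, utilities are Gaussian, each voter is incorruptible with a fixed probability in $(0,1/2)$, and the briber trails by a constant fraction and must prevail in every equilibrium. Then any inverse-polynomial noise level $d=n^{-O(1)}$ makes bribing $n$ voters as costly, up to a constant factor, as publishing only the winner.
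\end{abstract}

\section{Introduction}

When ballots carry different weights, the total for an option can identify the voters who chose it. Breckenridge, Vilardell, F\'abrega, Zhao, McCorry, Solari and Juels~\cite{bpriv} showed that this happens routinely in decentralized autonomous organizations (DAOs). They introduced \emph{B-privacy}, the budget an adversary needs in order to buy an outcome with payments that depend on the published tally.

Their defense is the \emph{corrected noised tally}, which adds noise $Z$ to the \yes{} total and also announces the true winner. Their main theorem states that a voter with weight $w_i$, who is pivotal with probability $\Delta_i$, then has bribe margin
\begin{equation}\label{eq:old}
\alpha_i\ \le\ \Delta_i+(1-\Delta_i)\,\TV(Z,Z+w_i),
\end{equation}
where $\TV$ is total variation distance. The right side is what a briber could achieve after learning every other ballot. A briber who sees only the tally may achieve far less.

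\begin{example}[A nearly exact tally]\label{ex:intro}
Ten thousand voters with weights in $[1,2]$ vote by independent fair coins. Laplace noise is set so that, $95\%$ of the time, the error is below one millionth of the total weight. Bound~\eqref{eq:old} exceeds $0.999$ for every voter. But the published number carries only about twenty bits, and the average margin is below $0.06$ (see~\eqref{eq:capacity}).
\end{example}

This gap prompts two questions.
\begin{enumerate}
\item[Q1.] \textbf{How many voters can a noised tally of given accuracy expose, and can another tally algorithm expose fewer?}
\item[Q2.] \textbf{How little noise suffices to make bribery as costly as it is when the tally is withheld?}
\end{enumerate}

\paragraph{The price of exposing a voter.}
A tally with relative error $d$ has about $\ln(1/d)$ meaningful digits. Suitable weights let a briber spend about $\ln(1/t)$ of them to learn the vote count of a group of $1/t^2$ voters, which gives margin about $t$ against its members. We answer Q1 by proving that, against independent and unpredictable voters, no choice of weights uses the digits more efficiently. We also prove that no accurate tally algorithm prevents this attack. The upper bound rests on an entropy inequality for random subset sums that gains a logarithmic factor over Pinsker's inequality.

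\paragraph{From margins to costs.}
That factor matters for Q2. If $n$ voters are all unpredictable and $d=n^{-O(1)}$, it brings the average margin down to $O(1/\sqrt n)$. The winner alone already gives margins of this order in a close election with equal weights.

\paragraph{Limitations.}
Our main bound discounts voters whose choices are almost certain in advance, which is unavoidable (Section~\ref{sec:main}). It concerns the electorate as a whole, so a few voters may still be fully exposed. Its constant is large and we have not optimized it. Our bound on the cost of bribery needs additional assumptions, which exclude dominant whales.

\subsection*{Contributions}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:framework} fixes the model. All results below assume independent votes.
\begin{itemize}
\item \textbf{A bound logarithmic in the precision.} For arbitrary weights, the corrected Laplace tally gives margin $t$ or more to at most $O(t^{-2}(1+\ln(2/d)/\ln(e/t)))$ voters whose choice probabilities are bounded away from $0$ and $1$ (Section~\ref{sec:main}).
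\item \textbf{Individual margins.} For binary proposals and unimodal noise, we characterize every voter's margin within a factor of $3$ on every instance (Section~\ref{sec:individual}).
\item \textbf{Multi-choice proposals.} The bound on exposed voters holds for each pair of options in a plurality vote, with a constant independent of the number of options (Section~\ref{sec:multi}). The multi-choice case was left open in~\cite{bpriv}.
\item \textbf{Optimality.} For $t\le1/16$ and worst-case weights, no equally accurate tally algorithm that reports the winner improves on our count by more than a constant factor (Section~\ref{sec:lower}).
\item \textbf{Analytic bounds on B-privacy.} For the electorates of Definition~\ref{def:regular}, and a briber who must prevail in every equilibrium, inverse-polynomial noise gives B-privacy $\Theta(n)$. The winner-only tally also gives $\Theta(n)$, and full disclosure gives $\Theta(\sqrt n)$ (Section~\ref{sec:cost}).
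\end{itemize}
Section~\ref{sec:conclusion} lists open problems. Appendix~\ref{app} contains the proofs.

\section{Related Work}\label{sec:related}

\paragraph{Privacy of tallies.}
The model, the mechanism and bound~\eqref{eq:old} are due to Breckenridge et al.~\cite{bpriv}, who estimate B-privacy numerically. We know of no later improvement of their bound. Geng and Viswanath~\cite{gv} optimize noise under a total variation constraint, and Hillebrand et al.~\cite{hmsv} study the margin of victory needed to publish a winner with differential privacy. Both allow the observer to know all other records. Treating the randomness of the data as a source of privacy goes back at least to Bhaskar et al.~\cite{noiseless}. Liu et al.~\cite{liu} apply that view to common voting rules.

\paragraph{Monitoring many players.}
Fudenberg, Levine and Pesendorfer~\cite{flp} and Al-Najjar and Smorodinsky~\cite{as} showed that few independently randomizing players can noticeably influence a coarse public signal. The closest work to ours is by Sugaya and Wolitzky~\cite{sw}, who bound incentives in large games by the per-capita channel capacity of the signal. Applied to a noised tally, their method shows that $O(t^{-2}\ln(2/d))$ unpredictable voters have margin at least $t$. We give this derivation in Appendix~\ref{app:capacity} and do not count it as new. It has the right order for constant $t$. Our main theorem uses the additive structure of a tally to divide the term $\ln(2/d)$ by $\ln(e/t)$, which gives the right order for small $t$ as well.

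\paragraph{Sums of independent variables.}
Barbour and Xia~\cite{bx} and Mattner and Roos~\cite{mr} bound the distance between a sum of $m$ independent integer variables and its shift by $O(1/\sqrt m)$, provided each summand overlaps substantially with its own shift. We need a version that also improves with the smoothness of the summands (Lemma~\ref{lem:shift}), and derive it from an inequality of Bobkov, Marsiglietti and Melbourne~\cite{bmm}. Bounding shift distances by entropy increments is a known technique for random walks~\cite{bdky}. The principle that polynomially concentrated subset sums have boundedly many degrees of freedom comes from inverse Littlewood--Offord theory~\cite{nv}. It guided our statement, although we use none of its theorems.

\paragraph{Vote buying.}
Dal B\'o~\cite{dalbo} showed that contingent payments can capture a committee at almost no cost. Louis-Sidois and Musolff~\cite{lm} find the cheapest bribes that succeed in every equilibrium when preferences are private. We adopt their requirement of success in every equilibrium.

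\section{Voting Framework}\label{sec:framework}

We use the model of~\cite{bpriv}. There are $n$ voters with public weights $w_i>0$ and total weight $W$. Let $X_i=1$ if voter $i$ chooses \yes{} and $X_i=0$ otherwise. Put $T=\sum_j w_jX_j$ and $T_{-i}=T-w_iX_i$. The option \yes{} wins if $T>W/2$. A \emph{tally algorithm} is a randomized map from weights and votes to a public output. The \emph{corrected noised tally} outputs $(T+Z,\ \I\{T>W/2\})$, where $Z$ is independent of the votes.

Voters in the bribery game have independent private types and move simultaneously, so their votes are independent in every equilibrium. Until Section~\ref{sec:cost} we use nothing else about the game. Thus the $X_i$ are independent, with arbitrary probabilities $x_i=\Pr[X_i=1]$.

\begin{definition}[Pivotality, margin and uncertainty]
The \emph{pivotality} of voter $i$ is $\Delta_i=\Pr[T_{-i}\le W/2<T_{-i}+w_i]$. A \emph{condition function} $f$ maps outputs to payment probabilities in $[0,1]$. Its margin is the increase in $\E f$ when $X_i$ is set to $1$ instead of $0$. The \emph{bribe margin} $\alpha_i$ is the largest margin of any condition function. The \emph{uncertainty} of voter $i$ is $s_i=2\min(x_i,1-x_i)$.
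\end{definition}

So $\alpha_i$, written $\alpha_i^*$ in~\cite{bpriv}, is the total variation distance between the two output distributions. If the output includes the winner, then $\alpha_i\ge\Delta_i$.

\begin{definition}[Transparency and smoothness]
Let $0<d\le1$ and $\Lambda\ge2$. A tally algorithm is \emph{$d$-transparent} if its output determines the winner and an estimate $\widehat T$ with $\Pr[|\widehat T-T|\le dW]\ge0.95$ for every vector of votes. Noise $Z$ is \emph{$\Lambda$-smooth} if $\TV(Z,Z+u)\le\Lambda|u|/W$ for all $u\in\R$.
\end{definition}

The \emph{corrected Laplace tally with perturbation $d$} uses Laplace noise of scale $\sigma=dW/\ln20$, as in~\cite{bpriv}. It is $d$-transparent. Its noise is $(2/d)$-smooth, since $\TV(Z,Z+u)=1-e^{-|u|/(2\sigma)}$.

We write $u_+=\max(u,0)$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They are absolute unless we say otherwise. Entropy is measured in nats.

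\section{Noised Tally Algorithms}

\subsection{Bribe margins across the electorate}\label{sec:main}

For $\Lambda$-smooth noise, summing~\eqref{eq:old} gives $\sum_i(\alpha_i-\Delta_i)\le\Lambda$. Our main theorem gives a budget that grows only as $\ln\Lambda$. Define
\[
\psi(u)=u^2\ln(e^2/u)\quad(0<u\le1),\qquad\psi(0)=0.
\]

\begin{theorem}[Joint bound on bribe margins]\label{thm:main}
For any weights and any independent votes, the corrected noised tally with $\Lambda$-smooth noise satisfies
\begin{equation}\label{eq:main}
\sum_{i=1}^n s_i\,\psi(\alpha_i-\Delta_i)\ \le\ C\ln\Lambda .
\end{equation}
Moreover, for every $t\in(0,1]$,
\begin{equation}\label{eq:tail}
\sum_{i=1}^n s_i\,(\alpha_i-t)_+\ \le\ \frac Ct\left(1+\frac{\ln\Lambda}{\ln(e/t)}\right).
\end{equation}
\end{theorem}

\begin{corollary}[Exposed voters and average margin]\label{cor:count}
Consider the corrected Laplace tally with perturbation $d$. Let $L=\ln(2/d)$ and $s,t\in(0,1]$.
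\begin{enumerate}
\item[(a)] The number of voters with $s_i\ge s$ and $\alpha_i\ge t$ is at most $\dfrac{C}{st^2}\left(1+\dfrac{L}{\ln(e/t)}\right)$.
\item[(b)] If $s_i\ge s$ for all $i$, then
\[
\frac1n\sum_{i=1}^n\alpha_i\le\frac Cs\sqrt{\frac{R(n,d)}{n}},\qquad\text{where}\quad R(n,d)=1+\frac{L}{\ln(2+n/L)} .
\]
\end{enumerate}
\end{corollary}

Appendices~\ref{app:shift}--\ref{app:main} give the proofs. For fixed $k$ and $d\ge n^{-k}$, the quantity $R(n,d)$ is bounded by a constant depending on $k$. For fixed $s$, the bound in (b) tends to zero whenever $d=e^{-o(n)}$. By comparison, if the weights are within a constant factor of one another, \eqref{eq:old} tends to zero only when $dn\to\infty$.

\paragraph{Intuition.}
Noise lets us round the weights, after which the tally has entropy $O(\ln\Lambda)$. Build the tally by adding voters in random order. Each voter adds entropy at least proportional to the square of their margin against the partial tally. A voter with margin $t$ among all $n$ voters is more visible in a smaller crowd: among a random fraction $y$ of them, the expected margin is at least of order $\min(1,t/\sqrt y)$. That voter therefore uses entropy of order $\int_0^1\min(1,t^2/y)\,dy$, which is comparable to $\psi(t)$.

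\paragraph{Uncertainty is necessary.}
Suppose $\lceil1/d\rceil$ voters of equal weight are all certain to vote \no{}. Under the corrected Laplace tally, each has margin at least $1-20^{-1/4}>1/2$. The factors $s_i$ therefore cannot be removed from Theorem~\ref{thm:main}.

\paragraph{Numerical estimates.}
For the corrected Laplace tally, the capacity method discussed in Section~\ref{sec:related} gives
\begin{equation}\label{eq:capacity}
\sum_i 2x_i(1-x_i)\,\alpha_i^2\le\ln(2+1.5/d).
\end{equation}
This lacks the logarithmic gain of Theorem~\ref{thm:main}. Its small constant makes it the better tool at the sizes in Example~\ref{ex:intro}.

\subsection{The margin of an individual voter}\label{sec:individual}

In~\eqref{eq:old}, only $Z$ hides a vote. If the winner were not announced, the other votes would act as additional noise, and the margin would be
\[
\tau_i=\TV(T_{-i}+Z,\ T_{-i}+Z+w_i)\ \le\ \TV(Z,Z+w_i).
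\]
The winner depends on those same votes, so announcing it might undo their protection. The next theorem shows that it costs only the pivotality term and a factor of two.

\begin{theorem}[Individual bribe margins]\label{thm:individual}
Suppose $Z$ has a density that is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. Under the corrected noised tally, every voter satisfies
\[
\max(\Delta_i,\tau_i)\ \le\ \alpha_i\ \le\ \Delta_i+2\tau_i .
\]
If $Z$ is Laplace with scale $\sigma$, then for every set $A$ of other voters with $V_A=\sum_{j\in A}w_j^2x_j(1-x_j)>0$,
\[
\alpha_i\ \le\ \Delta_i+w_i\left(\frac1{\sqrt{V_A}}+\frac{\max_{j\in A}w_j}{\sigma^2}\right).
\]
\end{theorem}

See Appendix~\ref{app:individual} for the proof. The bound $\Delta_i+2\tau_i$ is always within a factor of $3$ of $\alpha_i$, and it does not require voter $i$ to be uncertain. For $n$ fair voters with weights in $[1,2]$ and $\sigma=n^{1/4}$, the theorem gives $\alpha_i-\Delta_i=O(n^{-1/2})$ for every voter, where~\eqref{eq:old} gives $O(n^{-1/4})$.

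\subsection{Multi-choice proposals}\label{sec:multi}

Now let voters choose independently from any finite set of options. The option with the most weight wins, and ties are broken by a fixed order. The corrected noised tally publishes the winner and each option's total, with independent noise added to each total.

\begin{theorem}[Any number of options]\label{thm:multi}
Suppose each noise variable is $\Lambda$-smooth. Fix any two options. Let $\alpha_i$ be the total variation distance between the outputs when voter $i$'s choice is set to the first and to the second. Let $s_i$ be twice the smaller of the probabilities that $i$ chooses these two options. Then~\eqref{eq:tail} holds, with a constant independent of the number of options.
\end{theorem}

Appendix~\ref{app:multi} contains the proof. The number of options drops out because the winner changes at most twice as weight moves from one option to another.

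\section{An Attack on Every Transparent Tally}\label{sec:lower}

One could try to improve on Laplace noise by rounding, by sampling ballots, or by using noise that depends on the votes. In the worst case over weights, none of these gains more than a constant factor.

\begin{theorem}[Matching lower bound]\label{thm:lower}
For every $d\in(0,1]$ and $t\in(0,1/16]$ there is an electorate with weights in $[1,2]$ and independent fair votes such that, under every $d$-transparent tally algorithm, at least
\[
\frac c{t^2}\left(1+\frac{\ln(2/d)}{\ln(e/t)}\right)
\]
voters have bribe margin at least $t$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\paragraph{Intuition.}
The attack develops the observation in~\cite{bpriv} that the fractional part of a tally can reveal a vote. We form groups of about $1/t^2$ voters and choose weights so that each digit of the fractional part, in a suitable base, is the vote count of one group. The briber pays a group when its decoded count shows a \yes{} majority. The tally algorithm may place its $5\%$ of inaccurate outputs adversarially, but this is too little to remove the correlation between votes and payments.

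\section{B-Privacy: Analytic Bounds}\label{sec:cost}

In the bribery game of~\cite{bpriv}, voter $i$ privately draws a utility $U_i$ for a \no{} outcome, independently of the others. The adversary commits to bribes $b_i\ge0$ and condition functions $f_i$. If $f_i$ has margin $\alpha_i^f$, then voter $i$ prefers \yes{} when $\Delta_iU_i<\alpha_i^fb_i$ and prefers \no{} when $\Delta_iU_i>\alpha_i^fb_i$.

A lower bound on cost requires a convention for multiple equilibria. If every weight is below $W/2$, a unanimous \yes{} vote is an equilibrium even without bribes, because nobody is pivotal. Following~\cite{lm}, we require success in every equilibrium. Thus $B(p)$ is the infimum of $\sum_ib_i$ over all offers under which \yes{} wins with probability at least $p$ in every Bayesian Nash equilibrium.

\begin{definition}[Regular electorate]\label{def:regular}
Fix $\kappa\ge1$ and $\gamma,\eta\in(0,1/2)$. An electorate is \emph{regular} if the following hold.
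\begin{enumerate}
\item[(i)] Every weight is at most $\kappa W/n$.
\item[(ii)] $U_i\sim\mathcal N(\mu_i,1)$ with $|\mu_i|\le1$, and $x_i^0=\Pr[U_i\le0]$ satisfies $\sum_iw_ix_i^0\le(1/2-\gamma)W$.
\item[(iii)] Each voter is incorruptible with probability $\eta$, privately and independently of everything else. An incorruptible voter chooses \yes{} exactly when $U_i\le0$.
\end{enumerate}
\end{definition}

The utility distributions in (ii) include those simulated in~\cite{bpriv}. Condition (iii) is an addition to their game. It prevents bribes from making votes fully predictable.

\begin{theorem}[Cost of bribery]\label{thm:cost}
Fix $\kappa,\gamma,\eta$ and $p\in(1/2,1)$. There are $c,C,n_0>0$, depending only on these parameters, such that every regular electorate with $n\ge n_0$ satisfies, for all $d\in(0,1]$,
\[
\frac{c\,n}{\sqrt{R(n,d)}}\le B_{\mathsf{noised+}}(p)\le B_{\mathsf{winner}}(p)\le Cn,
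\qquad c\sqrt n\le B_{\mathsf{public}}(p)\le C\sqrt n .
\]
The subscripts denote the corrected Laplace tally with perturbation $d$, the winner-only tally, and full disclosure of the votes.
\end{theorem}

We prove this in Appendix~\ref{app:cost}. For any fixed $k$ and all $d\ge n^{-k}$, it gives $B_{\mathsf{noised+}}(p)=\Theta(B_{\mathsf{winner}}(p))=\Theta(n)$, with constants that also depend on $k$. With~\eqref{eq:old} in place of Theorem~\ref{thm:main}, the same proof gives linear cost only for $d=\Omega(n^{-1/2})$. With~\eqref{eq:capacity}, it gives only $n/\sqrt{\ln n}$ at $d=n^{-k}$.

\paragraph{Intuition.}
To remove every losing equilibrium, the bribes must move voters even when the election is tied in expectation. Many of the voters they move then have pivotality of order $1/\sqrt n$. Each costs about $\Delta_i/\alpha_i$, and Corollary~\ref{cor:count} shows that most margins are $O(\sqrt{R(n,d)/n})$.

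\section{Conclusion}\label{sec:conclusion}

For independent voters with uncertainty bounded below, we have determined up to a constant factor how many a transparent binary tally must expose, in the worst case over weights, at each margin level $t\le1/16$. The corrected Laplace tally of~\cite{bpriv} attains this optimum. Three questions remain.
\begin{itemize}
\item \textbf{Very small noise.} Is the cost $n/\sqrt{R(n,d)}$ in Theorem~\ref{thm:cost} attained by some weights when $d$ lies between inverse-polynomial and exponentially small? Theorem~\ref{thm:lower} settles the question for margins only.
\item \textbf{Fully corruptible electorates.} Our proof of Theorem~\ref{thm:cost} needs $\eta>0$. We do not know whether the statement holds for $\eta=0$.
\item \textbf{Constants.} A small constant in~\eqref{eq:main} would make the logarithmic gain useful at the size of current DAOs.
\end{itemize}

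\begin{thebibliography}{99}\small
\bibitem{as} N.~Al-Najjar and R.~Smorodinsky. Pivotal players and the characterization of influence. \emph{J. Economic Theory} 92, 2000.
\bibitem{bx} A.~D. Barbour and A.~Xia. Poisson perturbations. \emph{ESAIM: Probability and Statistics} 3, 1999.
\bibitem{bdky} I.~Benjamini, H.~Duminil-Copin, G.~Kozma and A.~Yadin. Disorder, entropy and harmonic functions. \emph{Annals of Probability} 43, 2015.
\bibitem{noiseless} R.~Bhaskar, A.~Bhowmick, V.~Goyal, S.~Laxman and A.~Thakurta. Noiseless database privacy. \emph{ASIACRYPT}, 2011.
\bibitem{bmm} S.~G. Bobkov, A.~Marsiglietti and J.~Melbourne. Concentration functions and entropy bounds for discrete log-concave distributions. \emph{Combinatorics, Probability and Computing} 31, 2022. arXiv:2007.11030.
\bibitem{bpriv} S.~Breckenridge, D.~Vilardell, A.~F\'abrega, A.~Zhao, P.~McCorry, R.~Solari and A.~Juels. B-Privacy: Defining and enforcing privacy in weighted voting. arXiv:2509.17871, 2025.
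\bibitem{dalbo} E.~Dal B\'o. Bribing voters. \emph{American J. Political Science} 51, 2007.
\bibitem{flp} D.~Fudenberg, D.~Levine and W.~Pesendorfer. When are nonanonymous players negligible? \emph{J. Economic Theory} 79, 1998.
\bibitem{gv} Q.~Geng and P.~Viswanath. Optimal noise adding mechanisms for approximate differential privacy. arXiv:1305.1330, 2013.
\bibitem{hmsv} Q.~Hillebrand, P.~Manurangsi, V.~Suppakitpaisarn and P.~Vajanopath. Decisive margins in differentially private voting. arXiv:2608.18772, 2026.
\bibitem{liu} A.~Liu, Y.~Lu, L.~Xia and V.~Zikas. How private are commonly-used voting rules? \emph{UAI}, 2020.
\bibitem{lm} C.~Louis-Sidois and L.~Musolff. Buying voters with uncertain instrumental preferences. \emph{Theoretical Economics} 19:1305--1349, 2024.
\bibitem{mr} L.~Mattner and B.~Roos. A shorter proof of Kanter's Bessel function concentration bound. \emph{Probability Theory and Related Fields} 139, 2007.
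\bibitem{nv} H.~Nguyen and V.~Vu. Optimal inverse Littlewood--Offord theorems. \emph{Advances in Mathematics} 226, 2011.
\bibitem{sw} T.~Sugaya and A.~Wolitzky. Repeated games with many players. Manuscript, version of April 2026.
\end{thebibliography}

\appendix

\section{Additional Theorems and Proofs}\label{app}

We use the following properties of $\psi$ on $[0,1]$. Since $\psi'(u)=u(3-2\ln u)$ and $\psi''(u)=1-2\ln u$, it is increasing, convex and $3$-Lipschitz. The ratio $\psi(u)/u$ is increasing. Finally,
\[
\psi(u)\le4\psi(u/2),\qquad \psi(u)\le2u^2\ln(e/u^2),\qquad\psi(u)\le2u^{3/2}.
\]
The last inequality is $y(1-\ln y)\le1$ with $y=\sqrt u$.

\subsection{Shifts of independent sums}\label{app:shift}

A distribution $P$ on $\mathbb Z$ is \emph{log-concave} if its support is an interval and $P(k)^2\ge P(k-1)P(k+1)$ for all $k$. Such distributions are unimodal and closed under convolution, and a log-concave variable $U$ satisfies $\max_k\Pr[U=k]\le2/\sqrt{1+4\Var\,U}$ \cite[Corollary~4.3 and Theorem~1.1]{bmm}. By unimodality,
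\begin{equation}\label{eq:lc}
\TV(U,U+1)=\max_k\Pr[U=k]\le(\Var\,U)^{-1/2}.
\end{equation}

\begin{lemma}[Shift distance of a sum]\label{lem:shift}
Let $Y_1,\dots,Y_m$ be independent, finitely supported integer random variables, and let $a$ be a positive integer. Put $\varepsilon=\frac1m\sum_j\TV(Y_j,Y_j+a)$ and $Y=\sum_jY_j$. If $\varepsilon\le1/2$, then $\TV(Y,Y+a)\le K\varepsilon/\sqrt m$, where $K=22$.
\end{lemma}

\begin{proof}
We first write each $Y_j$ as a mixture of uniform distributions on progressions. Let $P_j$ be its probability function. Given $Y_j$, draw $H_j$ uniformly from $(0,P_j(Y_j))$, independently across $j$. The set $\{z:P_j(z)>H_j\}$ splits into maximal arithmetic progressions of difference $a$, which we call runs. Let $I_j$ be the run that contains $Y_j$, and let $\ell_j=|I_j|$.

The pair $(Y_j,H_j)$ is uniform under the graph of $P_j$. So, given $(H_j,I_j)$, the variable $Y_j$ is uniform on $I_j$. A run at height $h$ starts at $z$ exactly when $P_j(z-a)\le h<P_j(z)$. Hence
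\[
\E\frac1{\ell_j}=\int_0^1\#\{\text{runs at height }h\}\,dh=\sum_z\bigl(P_j(z)-P_j(z-a)\bigr)_+=\TV(Y_j,Y_j+a).
\]
Let $\rho=\frac1m\sum_j1/\ell_j$. Then $\E\rho=\varepsilon\le1/2$ and $\Var\,\rho\le m^{-2}\sum_j\E\ell_j^{-2}\le\varepsilon/m$. Chebyshev's inequality gives $\Pr[\rho>3/4]\le16\varepsilon/m$.

Condition on all the pairs $(H_j,I_j)$. Then $Y$ is a constant plus $aU$, where $U$ is a sum of independent uniform variables on $\{0,\dots,\ell_j-1\}$ and so is log-concave. Convexity gives $\frac1m\sum_j\ell_j^2\ge\rho^{-2}$. If $\rho\le3/4$, it follows that
\[
\Var\,U=\frac1{12}\sum_j(\ell_j^2-1)\ge\frac{m(1-\rho^2)}{12\rho^2}\ge\frac m{36\rho^2}.
\]
In that case~\eqref{eq:lc} bounds the conditional shift distance by $6\rho/\sqrt m$. Since total variation distance is convex under mixtures,
\[
\TV(Y,Y+a)\le\frac{6\varepsilon}{\sqrt m}+\frac{16\varepsilon}m\le\frac{22\,\varepsilon}{\sqrt m}.\qedhere
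\]
\end{proof}

\subsection{An entropy inequality for subset sums}

\begin{lemma}[Entropy and shift distances]\label{lem:entropy}
Let $a_1,\dots,a_n$ be positive integers and $X_1,\dots,X_n$ independent fair bits. Put $S=\sum_ja_jX_j$, $S_{-i}=S-a_iX_i$ and $t_i=\TV(S_{-i},S_{-i}+a_i)$. Then
\[
\sum_{i=1}^n\psi(t_i)\le8K^2H(S).
\]
\end{lemma}

\begin{proof}
Write $S_A=\sum_{j\in A}a_jX_j$. For $i\notin A$, let $\varepsilon_i(A)=\TV(S_A,S_A+a_i)$. Let $u_i(k)$ be the mean of $\varepsilon_i(A)$ over all $k$-element sets $A$ that omit $i$. We claim that
\begin{equation}\label{eq:scale}
u_i(k)^2\ge\frac1{2K^2}\min\Bigl(1,\frac{t_i^2n}k\Bigr)\qquad(0\le k\le n-1),
\end{equation}
where the minimum is read as $1$ when $k=0$.

The case $k=0$ holds because $u_i(0)=1$. For $k\ge1$, let $m=\lfloor(n-1)/k\rfloor\ge1$, so that $n\le(m+1)k\le2mk$. Take disjoint $k$-element sets $A_1,\dots,A_m$ that omit $i$, and let $\varepsilon$ be the mean of the $\varepsilon_i(A_j)$. Adding an independent variable cannot increase a shift distance, so $t_i\le\varepsilon_i(A_1\cup\dots\cup A_m)$. By Lemma~\ref{lem:shift}, either $\varepsilon>1/2$ or $t_i\le K\varepsilon/\sqrt m$. In both cases $\varepsilon\ge\min(1/2,\,t_i\sqrt m/K)$. The average of $\varepsilon$ over all choices of the sets is $u_i(k)$. Squaring and using $m\ge n/(2k)$ proves~\eqref{eq:scale}.

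Next, for $i\notin A$ we have $H(S_{A\cup\{i\}}\mid X_i)=H(S_A)$. Each of the two conditional laws of $S_{A\cup\{i\}}$ given $X_i$ is at distance $\varepsilon_i(A)/2$ from its unconditional law. Pinsker's inequality therefore gives
\[
H(S_{A\cup\{i\}})-H(S_A)=I(X_i;S_{A\cup\{i\}})\ge\tfrac12\varepsilon_i(A)^2 .
\]
Order the indices uniformly at random, and for each $i$ take $A$ to be the set of its predecessors. The left sides sum to $H(S)$. The size of $A$ is uniform on $\{0,\dots,n-1\}$, and $A$ is uniform given its size. By Jensen's inequality and~\eqref{eq:scale},
\[
H(S)\ge\sum_i\frac1{2n}\sum_{k=0}^{n-1}u_i(k)^2\ge\frac1{4K^2}\sum_i\int_0^1\min\Bigl(1,\frac{t_i^2}y\Bigr)dy=\frac1{4K^2}\sum_it_i^2\ln\frac e{t_i^2}.
\]
The middle step compares a left Riemann sum of a nonincreasing function with its integral. Finally, $t_i^2\ln(e/t_i^2)\ge\psi(t_i)/2$.
\end{proof}

We now pass to real weights. Let $\F$ be the set of $(\Lambda/W)$-Lipschitz functions from $\R$ to $[0,1]$. It is closed under translation of the argument.

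\begin{lemma}[Lipschitz tests]\label{lem:lip}
Let the voters in a set $A$ vote by independent fair coins. Put $S=\sum_{j\in A}w_jX_j$, and for $i\in A$ define
\[
\beta_i(A)=\sup_{\varphi\in\F}\E\bigl[\varphi(S_{-i}+w_i)-\varphi(S_{-i})\bigr]\in[0,1].
\]
Then $\sum_{i\in A}\psi(\beta_i(A))\le C\ln\Lambda$.
\end{lemma}

\begin{proof}
Rescale so that $W=1$, and write $\beta_i=\beta_i(A)$. Call a voter in $A$ \emph{light} if $w_i\le\Lambda^{-3}$ and \emph{heavy} otherwise. A light voter has $\beta_i\le\Lambda w_i\le\Lambda^{-2}$, so $\psi(\beta_i)\le2\beta_i^{3/2}\le2w_i$. Light voters thus contribute at most $2$ in total.

There are at most $\Lambda^3$ heavy voters. Give them the positive integer weights $a_j=\lfloor\Lambda^7w_j\rfloor$, and define $t_i$ as in Lemma~\ref{lem:entropy} for the heavy voters alone. Their integer sum takes at most $\Lambda^7+1\le\Lambda^8$ values, so $\sum_{i\text{ heavy}}\psi(t_i)\le64K^2\ln\Lambda$.

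Replacing each heavy weight $w_j$ by $\Lambda^{-7}a_j$ moves any subset sum by at most $\Lambda^{-4}$. It therefore moves the value of any $\varphi\in\F$ by at most $\Lambda^{-3}$. Conditioning on the light votes, we obtain $\beta_i\le t_i+2\Lambda^{-3}$ for heavy $i$, and hence $\psi(\beta_i)\le\psi(t_i)+6\Lambda^{-3}$. Altogether, $\sum_i\psi(\beta_i)\le8+64K^2\ln\Lambda$. This suffices because $\Lambda\ge2$.
\end{proof}

\subsection{Proof of the joint bound on bribe margins}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Reduction to fair votes.} We use the standard decomposition of a biased bit. Independently declare each voter $j$ \emph{free} with probability $s_j$. A free voter tosses a fair coin, and any other voter casts their more likely vote. This reproduces the law of the votes.

Let $A$ be the set of free voters. For $i\in A$, let $\alpha_i(A)$ and $\Delta_i(A)$ be the margin and pivotality conditional on $A$. Voters with $s_i=0$ contribute nothing to the theorem. For any other voter, the event $i\in A$ is independent of the remaining voters, so convexity of total variation distance gives
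\begin{equation}\label{eq:mix}
\alpha_i\le\E[\alpha_i(A)\mid i\in A],\qquad\Delta_i=\E[\Delta_i(A)\mid i\in A].
\end{equation}

\emph{Separating the winner.} Fix $A$. Then $T=T_0+S$, where $T_0$ is constant and $S$ is as in Lemma~\ref{lem:lip}. Put $\theta=W/2-T_0$ and $h(u)=\I\{u>\theta\}$. For a condition function $f$ and $v\in\{0,1\}$, let $\varphi_v(u)=\E f(T_0+u+Z,v)$. Smoothness of $Z$ gives $\varphi_v\in\F$. When $S=u$, the payment probability is $\varphi(u)=\varphi_{h(u)}(u)$.

Let $J=\varphi_1(\theta)-\varphi_0(\theta)\in[-1,1]$. The function $\varphi-Jh$ equals $\varphi_0$ on $(-\infty,\theta]$ and $\varphi_1-J$ on $[\theta,\infty)$. It is therefore $(\Lambda/W)$-Lipschitz, with range in an interval of length $2$. So it is a constant plus twice a member of $\F$. The expected increment of $h$ from $S_{-i}$ to $S_{-i}+w_i$ is $\Delta_i(A)$. Taking the supremum over $f$ yields
\begin{equation}\label{eq:split}
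\alpha_i(A)\le\Delta_i(A)+2\beta_i(A).
\end{equation}

\emph{Proof of~\eqref{eq:main}.} By~\eqref{eq:mix} and~\eqref{eq:split}, $0\le(\alpha_i-\Delta_i)/2\le\E[\beta_i(A)\mid i\in A]$. The properties of $\psi$ and Jensen's inequality give $\psi(\alpha_i-\Delta_i)\le4\E[\psi(\beta_i(A))\mid i\in A]$. Multiply by $s_i=\Pr[i\in A]$, sum over $i$, and apply Lemma~\ref{lem:lip}:
\[
\sum_is_i\psi(\alpha_i-\Delta_i)\le4\,\E\sum_{i\in A}\psi(\beta_i(A))\le C\ln\Lambda .
\]

\emph{Proof of~\eqref{eq:tail}.} Given $A$, we have $\Delta_i(A)=\E[(2X_i-1)(2h(S)-1)]$. The variables $2X_i-1$ for $i\in A$ are orthonormal, so Bessel's inequality gives $\sum_{i\in A}\Delta_i(A)^2\le1$. In particular there are numbers $D_i\ge0$ with
\begin{equation}\label{eq:general}
\alpha_i(A)\le D_i+3\beta_i(A)\quad(i\in A),\qquad\sum_{i\in A}D_i^2\le4 .
\end{equation}
We continue from this weaker form so that the argument also applies in Appendix~\ref{app:multi}. For $y\in[0,1]$ and $u\in(0,1]$, monotonicity of $\psi(y)/y$ gives $(y-u)_+\le\psi(y)/(u\ln(e^2/u))$. Also $(y-u)_+\le y^2/(4u)$ for all real $y$. Hence
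\[
(\alpha_i(A)-t)_+\le\Bigl(D_i-\frac t2\Bigr)_++3\Bigl(\beta_i(A)-\frac t6\Bigr)_+\le\frac{D_i^2}{2t}+\frac{18\,\psi(\beta_i(A))}{t\ln(e/t)} .
\]
By Lemma~\ref{lem:lip}, the sum over $i\in A$ is at most the right side of~\eqref{eq:tail}. By~\eqref{eq:mix} and Jensen's inequality, $\sum_is_i(\alpha_i-t)_+\le\E\sum_{i\in A}(\alpha_i(A)-t)_+$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Take $\Lambda=2/d$. For (a), apply~\eqref{eq:tail} at level $t/2$. Each voter being counted contributes at least $st/2$ to the left side.

For (b), write $R=R(n,d)$ and $t=\sqrt{R/n}$. The claim is trivial if $t>1$, so assume $t\le1$. Since $L\ge\ln2$, we have $R\le2L/\ln2\le3L$. Thus $e^2/t^2\ge\max(4,2n/L)\ge2+n/L$, which gives $1+L/\ln(e/t)\le2R$. Now~\eqref{eq:tail} yields
\[
\sum_i\alpha_i\le nt+\frac{2CR}{st}=\Bigl(1+\frac{2C}s\Bigr)\sqrt{nR}.\qedhere
\]
\end{proof}

\subsection{The capacity bound}\label{app:capacity}

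We derive~\eqref{eq:capacity}. Let $O$ be the output. Its laws given $X_i=1$ and $X_i=0$ are at distances $(1-x_i)\alpha_i$ and $x_i\alpha_i$ from its unconditional law. Pinsker's inequality gives $I(X_i;O)\ge2x_i(1-x_i)\alpha_i^2$. Independence gives $\sum_iI(X_i;O)\le I(X_1,\dots,X_n;O)$.

Let $G$ be the pointwise supremum, over $T\in[0,W]$, of the density of $O$ given $T$. Its total mass is $M=2+W/(2\sigma)\le2+1.5/d$. Every conditional density of $O$ is at most $M$ times the probability density $G/M$, so $I(X_1,\dots,X_n;O)\le\ln M$.

\subsection{Proof of the bound on individual margins}\label{app:individual}

\begin{proof}[Proof of Theorem~\ref{thm:individual}]
The lower bound holds because a condition function may ignore either part of the output.

For the upper bound, let $g$ be the density of $Z$, $\theta=W/2$ and $h(u)=\I\{u>\theta\}$. Fix a condition function $f$ and define
\[
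\varphi(u)=\E f(u+Z,h(u)),\qquad\chi(u)=\E f(u+Z,h(u+Z)),\qquad G(u)=\E h(u+Z).
\]
Put $D(y)=f(y,1)-f(y,0)\in[-1,1]$. The difference $r=\varphi-\chi$ equals $r_1(u)$ for $u>\theta$ and $r_0(u)$ for $u\le\theta$, where
\[
r_1(u)=\int_{y\le\theta}D(y)g(y-u)\,dy,\qquad r_0(u)=-\int_{y>\theta}D(y)g(y-u)\,dy .
\]
If $\theta\le u\le u'$, then $g(y-u)\ge g(y-u')$ for all $y\le\theta$, so $|r_1(u')-r_1(u)|\le G(u')-G(u)$. If $u\le u'\le\theta$, then $g(y-u')\ge g(y-u)$ for all $y>\theta$, so the same bound holds for $r_0$. At the threshold, $r_1(\theta)-r_0(\theta)=\int D(y)g(y-\theta)\,dy\le1$. Therefore, for all $u\le u'$,
\[
\varphi(u')-\varphi(u)\le[h(u')-h(u)]+[\chi(u')-\chi(u)]+[G(u')-G(u)].
\]
Set $u=T_{-i}$ and $u'=T_{-i}+w_i$, and take expectations. The first bracket gives $\Delta_i$. Both $\chi(u)$ and $G(u)$ are expectations of a fixed $[0,1]$-valued function of $u+Z$, so each of the other brackets gives at most $\tau_i$. This proves $\alpha_i\le\Delta_i+2\tau_i$.

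For Laplace noise we bound $\tau_i$ by a covariance identity of the kind used in Stein's method. Let $q:\R\to[0,1]$ be measurable and put $\xi(u)=\E q(u+Z)$. The Laplace density satisfies $g-\sigma^2g''=\delta_0$ in the sense of distributions, so $\sigma^2\xi''=\xi-q$. Thus $\xi'$ is $\sigma^{-2}$-Lipschitz. Let $S=\sum_{j\in A}w_jX_j$ and $\omega=\max_{j\in A}w_j$. For every real $y$,
\[
\Cov(S,\xi(S+y))=\sum_{j\in A}w_jx_j(1-x_j)\,\E\bigl[\xi(S_{-j}+w_j+y)-\xi(S_{-j}+y)\bigr].
\]
The point $S+y$ is one of the two arguments in the bracket, so the bracket differs from $w_j\xi'(S+y)$ by at most $w_j^2/(2\sigma^2)$. The covariance is therefore within $V_A\omega/(2\sigma^2)$ of $V_A\E\xi'(S+y)$. By Cauchy--Schwarz, its absolute value is at most $\sqrt{V_A}/2$. Hence
\[
|\E\xi'(S+y)|\le\frac1{2\sqrt{V_A}}+\frac\omega{2\sigma^2}.
\]
Condition on the votes outside $A\cup\{i\}$, integrate $y$ over an interval of length $w_i$, and take the supremum over $q$. This gives $2\tau_i\le w_i(V_A^{-1/2}+\omega/\sigma^2)$.
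\end{proof}

\subsection{Proof of the multi-choice bound}\label{app:multi}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Call the two options $1$ and $0$. Independently declare voter $j$ free with probability $s_j$. A free voter chooses fairly between $1$ and $0$. Any other voter draws from their original distribution with mass $s_j/2$ removed from each of these two options, renormalized. This reproduces the law of the votes.

Condition on the free set $A$ and on all votes outside $A$, and write $\alpha_i(A)$ for the conditional margin. The first inequality of~\eqref{eq:mix} holds as before. It therefore suffices to prove~\eqref{eq:general}.

Let $S$ be the weight of the free voters who choose option $1$. When $S=u$, options $1$ and $0$ have totals $T_1+u$ and $T_0-u$ for constants $T_1,T_0$, and all other totals are constant. Use these expressions to define the winner for every real $u$. Let $h_1(u)$ indicate that option $0$ does not win, and let $h_2(u)$ indicate that option $1$ wins. These are indicators of upward rays with endpoints $\theta_1\le\theta_2$, and $h_2\le h_1$. Where they differ, the winner is the best remaining option $o$, which does not depend on $u$. If there are only two options, put $o=1$.

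For a condition function $f$, let $\varphi_v(u)$ be its expectation when the totals are given by $u$ and the announced winner is $v$. Only two totals vary with $u$, so $\varphi_v$ is $(2\Lambda/W)$-Lipschitz. The payment probability is
\[
\varphi=(1-h_1)\varphi_0+(h_1-h_2)\varphi_o+h_2\varphi_1 .
\]
Put $J_1=(\varphi_o-\varphi_0)(\theta_1)$ and $J_2=(\varphi_1-\varphi_o)(\theta_2)$, both in $[-1,1]$. On the intervals $(-\infty,\theta_1]$, $[\theta_1,\theta_2]$ and $[\theta_2,\infty)$, the function $\varphi-J_1h_1-J_2h_2$ equals $\varphi_0$, $\varphi_o-J_1$ and $\varphi_1-J_1-J_2$ respectively. It is thus $(2\Lambda/W)$-Lipschitz, with range in an interval of length $3$. So it is a constant plus three times a member of $\F$.

It follows that $\alpha_i(A)\le D_i+3\beta_i(A)$, where $D_i\ge0$ is the expected increment of $h_1+h_2$ from $S_{-i}$ to $S_{-i}+w_i$. We have $D_i=2\E[(2X_i-1)(h_1(S)+h_2(S)-1)]$ and $|h_1+h_2-1|\le1$. Bessel's inequality gives $\sum_{i\in A}D_i^2\le4$.
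\end{proof}

\subsection{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let
\[
k=\Bigl\lfloor\frac1{256t^2}\Bigr\rfloor\ge1,\qquad r=\Bigl\lfloor\frac{\ln(1/d)}{3\ln(k+1)}\Bigr\rfloor .
\]
The electorate has $\max(1,r)$ groups of $k$ voters. Let $N_g$ be the number of \yes{} votes in group $g$, and put $Y_g=2N_g-k$. We first find, for each group, a function $\zeta_g\in\{-1,1\}$ of the output such that $Y_g\zeta_g=|Y_g|$ with probability at least $0.95$.

If $r=0$, give every voter weight $1$ and let $\zeta_1=1$ exactly when \yes{} wins.

If $r\ge1$, give each member of group $g$ weight $1+(k+1)^{-g}$. Then $T$ is a multiple of $(k+1)^{-r}$, and its fractional part has digits $N_1,\dots,N_r$ in base $k+1$. We have $W<kr+1\le(k+1)^r$ and $d\le(k+1)^{-3r}$, so $dW<\frac12(k+1)^{-r}$. Rounding $\widehat T$ to the nearest multiple of $(k+1)^{-r}$ therefore recovers $T$, and hence every $N_g$, with probability at least $0.95$. Let $\zeta_g=1$ exactly when the decoded value of $N_g$ exceeds $k/2$.

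Since $\E Y_g^2=k$ and $\E Y_g^4\le3k^2$, H\"older's inequality gives $\E|Y_g|\ge\sqrt{k/3}$. Applying Cauchy--Schwarz on the event that decoding fails, we get
\[
\E[Y_g\zeta_g]\ge\sqrt{k/3}-2\sqrt{k/20}\ge\sqrt k/8 .
\]
For $i$ in group $g$, the number $m_i=\E[(2X_i-1)\zeta_g]$ is the margin of the condition function $\I\{\zeta_g=1\}$, so $\alpha_i\ge m_i$. Within the group, $\sum_im_i\ge\sqrt k/8$, and $\sum_im_i^2\le1$ by Bessel's inequality. Suppose exactly $\ell$ members have $m_i\ge1/(16\sqrt k)$. Then $\sqrt k/8\le\sqrt k/16+\sqrt\ell$, so $\ell\ge k/256$.

Since $1/(16\sqrt k)\ge t$, at least $\max(1,r)\,k/256$ voters have margin at least $t$. The stated bound follows from $k\ge1/(512t^2)$, $\ln(k+1)\le2\ln(e/t)$, $\ln(2/d)\le1+\ln(1/d)$, and $\max(1,\lfloor y\rfloor)\ge(1+y)/3$ for $y\ge0$.
\end{proof}

\subsection{Proof of the bounds on B-privacy}\label{app:cost}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
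Rescale so that $W=n$. In this proof, constants may depend on $\kappa,\gamma,\eta,p$, and $n$ is sufficiently large.

\emph{Step 1: uniform estimates.} Any strategy profile gives a vector $x$ of \yes{} probabilities in the box
\[
Q=\prod_i\,[\eta x_i^0,\ \eta x_i^0+1-\eta],
\]
which contains $x^0$. Since $x_i^0\in[1/7,6/7]$, every $x\in Q$ has $s_i\ge2\eta/7$ and $x_i(1-x_i)\ge\eta/14$. Also $\sum_iw_i^2\ge n$, so $T$ and each $T_{-i}$ have variance at least $cn$.

We use the Berry--Esseen theorem in the following form. If independent centered summands are bounded by $\kappa$ and their sum has variance $V$, then its distribution function is uniformly within $\kappa/\sqrt V$ of that of $\mathcal N(0,V)$. It follows that, throughout $Q$,
\begin{equation}\label{eq:be}
\Delta_i\le C_1/\sqrt n,\qquad\text{and}\qquad\Pr[T>W/2]\le\tfrac12+C/\sqrt n<p\quad\text{if }\E T\le W/2 .
\end{equation}

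\emph{Step 2: a tied election.} Fix any tally algorithm and any offer $(b,f)$ that succeeds with probability at least $p$ in every equilibrium. The functions $\Delta_i(x)$ and $\alpha_i^f(x)$ are polynomials in $x$. The \yes{} probabilities that arise from best responses to $x$ form the interval
\[
\mathrm{BR}_i(x)=\eta x_i^0+(1-\eta)\Bigl[\Pr[\Delta_iU_i<\alpha_i^fb_i],\ \Pr[\Delta_iU_i\le\alpha_i^fb_i]\Bigr].
\]
By Fatou's lemma, its lower endpoint is lower semicontinuous in $x$ and its upper endpoint is upper semicontinuous. So $\mathrm{BR}=\prod_i\mathrm{BR}_i$ has a closed graph and nonempty convex values in $Q$. Its fixed points are the equilibria.

Apply Kakutani's theorem on $Q\times[0,1]$ to the correspondence
\[
(x,\lambda)\ \mapsto\ \bigl(\lambda\,\mathrm{BR}(x)+(1-\lambda)x^0\bigr)\times\operatorname*{arg\,max}_{\lambda'\in[0,1]}\ \lambda'\Bigl(\frac W2-\sum_iw_ix_i\Bigr),
\]
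and let $(x,\lambda)$ be a fixed point. If $\sum_iw_ix_i>W/2$, then $\lambda=0$ and $x=x^0$, contrary to (ii). If $\sum_iw_ix_i<W/2$, then $\lambda=1$, so $x$ is an equilibrium. By~\eqref{eq:be} its success probability is below $p$, which is also a contradiction. Hence $\E T=W/2$ at $x$. Steps 3 and 4 evaluate all quantities at this $x$.

\emph{Step 3: many moved voters are pivotal.} Let $M=\{i:w_i\ge\gamma/4\text{ and }x_i-x_i^0\ge\gamma/4\}$. By (ii), $\sum_iw_i(x_i-x_i^0)\ge\gamma n$. Voters outside $M$ contribute at most $\gamma n/2$ to this sum, so $|M|\ge\gamma n/(2\kappa)$.

Take any $D\subseteq M$ with $|D|\ge|M|/2$. Let $Y=\sum_{i\in D}w_i(X_i-x_i)$ and $Y''=\sum_{i\notin D}w_i(X_i-x_i)$. Let $Y'$ be a copy of $Y$ independent of both. The option \yes{} wins exactly when $Y+Y''>0$, so
\begin{align*}
\sum_{i\in D}w_ix_i(1-x_i)\Delta_i&=\E\bigl[Y\,\I\{Y+Y''>0\}\bigr]\\
&=\tfrac12\E\bigl[(Y-Y')\bigl(\I\{Y+Y''>0\}-\I\{Y'+Y''>0\}\bigr)\bigr].
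\end{align*}
The last integrand is nonnegative. It is at least $2\kappa\sqrt n$ when the three independent events
\[
Y>\kappa\sqrt n,\qquad Y'<-\kappa\sqrt n,\qquad|Y''|\le\kappa\sqrt n
\]
all occur. Since $\Var\,Y\ge cn$, the first two have probability at least $c$ by Berry--Esseen. Since $\Var\,Y''\le\kappa^2n/4$, the third has probability at least $3/4$ by Chebyshev. The sum on the left is thus at least $c\sqrt n$. It is also at most $n\max_{i\in D}\Delta_i$, so $\max_{i\in D}\Delta_i\ge c_1/\sqrt n$ for a constant $c_1>0$.

This holds for every such $D$. Therefore $M'=\{i\in M:\Delta_i\ge c_1/\sqrt n\}$ has size at least $|M|/2\ge cn$.

\emph{Step 4: lower bounds.} For $i\in M'$, the fixed point satisfies
\[
\frac\gamma4\le x_i-x_i^0=\lambda(1-\eta)\bigl(\Pr[U_i\le\alpha_i^fb_i/\Delta_i]-\Pr[U_i\le0]\bigr).
\]
The density of $U_i$ is at most $1$, so $\alpha_ib_i\ge\alpha_i^fb_i\ge\gamma\Delta_i/4\ge c/\sqrt n$. By Cauchy--Schwarz,
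\[
\sum_ib_i\ge\frac c{\sqrt n}\sum_{i\in M'}\frac1{\alpha_i}\ge\frac c{\sqrt n}\cdot\frac{|M'|^2}{\sum_i\alpha_i}\ge\frac{c\,n^{3/2}}{\sum_i\alpha_i}.
\]
For the corrected Laplace tally, Corollary~\ref{cor:count}(b) with $s=2\eta/7$ gives $\sum_i\alpha_i\le C\sqrt{nR(n,d)}$. For full disclosure, $\sum_i\alpha_i\le n$. Both lower bounds follow.

\emph{Step 5: upper bounds.} Since $\eta<1/2$, there are constants $b_0,\delta>0$ with $(1-\eta)\Pr[U_i<b_0]\ge1/2+\delta$ for every $i$. If every voter chooses \yes{} with probability at least $1/2+\delta$, Chebyshev's inequality shows that \yes{} wins with probability $1-O(1/n)\ge p$.

Under full disclosure, offer each voter $b_0C_1/\sqrt n$ for a \yes{} vote. By~\eqref{eq:be}, in any equilibrium every corruptible voter with $U_i<b_0$ chooses \yes{}. Hence $B_{\mathsf{public}}(p)\le C\sqrt n$.

Under the winner-only tally, offer each voter $b_0$ if \yes{} wins, so that $\alpha_i^f=\Delta_i$. In any equilibrium, a corruptible voter with $\Delta_i>0$ and $U_i<b_0$ chooses \yes{}. Every vote vector has positive probability, so a voter with $\Delta_i=0$ never affects the winner, and we may count that voter as choosing \yes{}. Hence $B_{\mathsf{winner}}(p)\le b_0n$.

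Finally, any winner-only offer can be made under the corrected Laplace tally, where it induces the same game. So $B_{\mathsf{noised+}}(p)\le B_{\mathsf{winner}}(p)$.
\end{proof}

\end{document}
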